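# Near-Optimal Round Complexity of Experiment Design in Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed to identify a linear non-Gaussian causal model with cycles. Sharifian, Salehkaleybar and Kiyavash reduced this task to learning a hidden perfect matching and proposed a policy that waits for each experiment before choosing the next. We determine how far such a policy can be parallelized. With $n$ variables and $r$ rounds of experiments, the expected number of interventions can exceed the sequential optimum by a factor $\widetilde\Theta(1+n/r^2)$, and by no more. Hence $\widetilde\Theta(\sqrt n)$ rounds are necessary and sufficient for polylogarithmic overhead, whereas $O(\log n)$ rounds are known to suffice for Markov equivalence classes of acyclic graphs. The lower bound persists when every variable has at most two parents and two children. For deterministic policies judged by their worst case, the factor is $\Theta(n/r)$. The upper bound is attained in polynomial time. It rests on a structural theorem: every bipartite graph with $N$ perfect matchings has a random union of disjoint paths that misses only $O(\log N)$ edges of each perfect matching in expectation.

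## 1 Introduction

Feedback limits what can be learned about a system by observing it. In a linear model with independent non-Gaussian noise, independent component analysis (ICA) recovers the structural equations. When the causal graph has cycles, however, it does not say which equation governs which variable [2].

Sharifian, Salehkaleybar and Kiyavash [1] described this ambiguity as a hidden perfect matching between equations and variables, of which one intervention exposes one edge. In simulations, their greedy policy identifies the model with a number of interventions close to the size of a minimum feedback vertex set (FVS), which no policy can beat.

That policy spends one round of experimentation on every intervention. A laboratory can often run many experiments side by side, while each round takes a long time. This raises the question of whether the same economy is possible in a few rounds. For directed acyclic graphs (DAGs) known up to Markov equivalence it is: $O(\log n)$ rounds cost only a factor $O(\log n)$ [5]. We show that cyclic models behave differently, and we determine the tradeoff for every number of rounds, up to logarithmic factors.

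- We construct, for all $r<K\le (n-1)/2$, an equivalence class on which $K$ sequential interventions suffice but every $r$-round policy needs $n/(24r)$ in expectation. The overhead is thus at least $n/(48r^2)$. A variant has in-degree and out-degree at most two (Section 4).
- We prove that the matchings in any equivalence class lie mostly on a random union of disjoint paths that depends only on the observational data (Section 5).
- We use this structure to design an $r$-round policy whose expected cost is at most $\widetilde O(1+n/r^2)$ times the average FVS size in the class. This matches the lower bound for every $r$ (Section 6). The policy can be implemented in polynomial time without sampling matchings (Section 7).
- We show that randomization is essential for worst-case guarantees. Deterministic policies have overhead $\Theta(n/r)$, so they need almost linearly many rounds to be near-optimal (Sections 4 and 6).

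## 2 Related Work

Lacerda et al. [2] characterized the cyclic linear non-Gaussian models that share an observational distribution. Recent work studies the recovery of their condensation [6, 7] and equivalence under latent variables [8]. For experiment design, Mokhtarian et al. [3] treat general cyclic models using experiments on many variables at once. Our setting is that of [1], which analyzes a fully sequential policy and does not bound what can be done in fewer rounds.

In the acyclic case, Choo, Shiragur and Bhattacharyya [4] use balanced separators to come within $O(\log n)$ of the cost of verifying the true DAG. The closest work to ours is by Choo and Shiragur [5], who introduced $r$-round causal discovery. They obtained the tight ratio $\Theta(r'n^{1/r'})$ against the verification cost, where $r'=\min\{r,\log n\}$. Our recursion on balanced cuts follows these papers. In their setting, intervening on a separator splits the problem. In ours, the variables needed to split the problem are themselves hidden, and finding them is the main difficulty.

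Other query models for matchings include edge queries [9] and rounds of demand queries [10]. Our lower bounds are instances of pointer chasing, a standard source of round hierarchies [11], and are related to bounds for local search in rounds [12]. Starting many walks from random points is a classical way to shorten a long walk [13, 14].

Our structural theorem uses the Bethe lower bound on the permanent [15, 16] and Vontobel's concavity theorem [17]. A degree-two graph of heavy edges also appears in Anari's work on approximating the permanent [18]. Our search combines path following in the style of parity arguments [19] with binary searches that share one fixed tree, as in monotonicity testing [20].

## 3 Preliminaries and Problem Formulation

Let $\mathbf x=W\mathbf x+\mathbf e$ be a model on $n\ge2$ variables. We adopt the assumptions of [1]:

- The diagonal of $W$ is zero.
- The noises are independent, and at most one is Gaussian.
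- The system is uniquely solvable before and after each perfect intervention.
- ICA is exact.

Observation then yields the rows of $I-W$ up to order and scale. Let $G_b$ be the bipartite graph that joins each recovered *row* to the *columns* (variables) in its support. The **equivalence class** $\mathcal M$ is the set of perfect matchings of $G_b$. We write $M(v)$ for the row that $M$ assigns to column $v$. The causal graph $G_M$ has an arc $u\to v$ when $u\ne v$ lies in the support of $M(v)$. The true matching is $M^*$, and we assume $|\mathcal M|\ge2$.

An intervention on $v$ reveals $M^*(v)$ [1, Section 5]. It reveals nothing more, because the interventional distribution depends only on which equation was removed.

Every bipartite graph with a perfect matching arises from a model. Indeed, generic weights on its edges make the determinant nonzero, as well as every minor obtained by deleting both ends of an edge of a perfect matching.

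**Definition 3.1 ($r$-round policy).** In each of at most $r$ rounds, a deterministic policy chooses a set of variables, runs a single-variable intervention on each, and then sees the outcomes. It must always output $M^*$. Its *cost* is the total number of interventions. A randomized policy is a distribution over deterministic ones. A *sequential* policy has no limit on rounds.

As in [1], we put the uniform prior on $\mathcal M$. Let $\mathrm{Opt}$ and $\mathrm{Opt}_r$ be the least expected costs of sequential and $r$-round policies.

For worst-case guarantees, let $D$ and $D_r^{\rm det}$ be the least maximum costs of deterministic sequential and $r$-round policies. Let $D_r^{\rm rand}$ be the least value of $\max_{M^*}\mathbb E[\text{cost}]$ over randomized $r$-round policies.

Let $\tau(M)$ be the size of a minimum FVS of $G_M$, and let $\bar\tau$ be its average over $\mathcal M$. Throughout, $1\le r\le n$ and $\Lambda=\lceil\log_2n\rceil$. A tilde hides powers of $\Lambda$.

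**Lemma 3.2.** *A set of interventions singles out $M$ if and only if it is an FVS of $G_M$. Consequently $\tau(M)\ge1$ and $\bar\tau\le\mathrm{Opt}\le D$, and also $\tau(M)\le D$ for all $M$. Moreover, $\ln|\mathcal M|\le3\Lambda\bar\tau$.*

The first statement is the standard description of forcing sets of a matching; see [21]. Proofs are given in the supplementary material.

## 4 Lower Bounds from Hidden Paths

All our hard instances encode a hidden path in a known DAG.

**Definition 4.1 (Path class).** Take a DAG with a source and a sink. Create a column for each node except the sink, and a row for each node except the source. Join column $u$ to row $u'$ for every arc $u\to u'$, and join column $u$ to row $u$ for every internal node $u$. Add isolated variables if needed to reach $n$ columns.

Perfect matchings correspond to source–sink paths. A column on the path takes the row of its successor. Every other column takes its own row, since any other assignment would close a cycle in the DAG. Thus an intervention on $u$ returns the successor of $u$, or reports that $u$ is off the path.

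In our examples all rows have distinct supports. Distinct matchings therefore give distinct causal graphs, and the bounds apply even if only the graph is wanted.

The first example has $K$ equal layers, with all arcs between consecutive layers. An $r$-round policy can follow the path for only $r$ steps. It must therefore find the path by blind search about $K/r$ times, at a price of about $n/K$ each time.

**Theorem 4.2.** *For all integers $r<K\le(n-1)/2$, there is a class on $n$ variables with*
$$K/2\le\bar\tau\le\mathrm{Opt}\le D\le K\qquad\text{and}\qquad \mathrm{Opt}_r\ge\frac{n}{24r}.$$

Large degrees are not the cause of this gap.

**Proposition 4.3.** *For all $n$ and $r$, there is a class in which every causal graph has in-degree and out-degree at most two, and $\mathrm{Opt}_r/\mathrm{Opt}\ge n/(384\,r^2\Lambda^2)$.*

If the path may skip layers, an adversary can make every blind search of a deterministic policy fail.

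**Proposition 4.4.** *If $n>4r$, there is a class with $D\le2r$ and $D_r^{\rm det}\ge n/3$.*

## 5 Structure of the Equivalence Class

In the layered example, it is enough to intervene on a random $\widetilde O(1/r)$ fraction of the variables and follow the path from each hit. Two obstacles arise in general. Two matchings may differ on many short cycles, which a random sample misses. They may also differ on cycles whose total length far exceeds $\bar\tau$, so that following them is too expensive. This section provides a tool for each obstacle, starting with the second.

### 5.1 Perfect Matchings Lie Close to Disjoint Paths

A *linear forest* is a union of vertex-disjoint paths.

**Theorem 5.1.** *For every bipartite graph with a nonempty set $\mathcal M$ of perfect matchings, there is a distribution over its linear forests $H$ such that*
$$\mathbb E\,|M\setminus H|\le10\ln|\mathcal M|\qquad\text{for every }M\in\mathcal M .$$

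The proof shows that the Bethe entropy of a vertex controls the probability that it uses an edge other than its two most likely ones. We will cross the paths of $H$ by binary search, paying only for true edges outside $H$.

### 5.2 Balanced Splits

A *block* $B=(R_B,V_B)$ is a set of rows and a set of columns for which the policy knows that $M^*(V_B)=R_B$. Its size is $|V_B|$. Let $\tau_B$ be the minimum FVS size of the subgraph of $G_{M^*}$ induced by $V_B$.

**Definition 5.2 (Split).** A *split* of a block of size $m$ is a pair $X\subseteq R_B$, $Y\subseteq V_B$ such that $Y$ contains all neighbors of $X$ in $V_B$, and
$$|X|\le\lceil m/2\rceil,\qquad |V_B\setminus Y|\le\lceil m/2\rceil .$$
Its *surplus* is $s=|Y|-|X|$. An *exit* is a column $v\in Y$ with $M^*(v)\notin X$.

Every row of $X$ is matched into $Y$, so there are exactly $s$ exits. Once the set $Z$ of exits and their rows are known, $B$ can be replaced by the two blocks
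$$(X,\;Y\setminus Z)\qquad\text{and}\qquad\bigl(R_B\setminus(X\cup M^*(Z)),\;V_B\setminus Y\bigr).\tag{1}$$
Both have size at most $\lceil m/2\rceil$.

**Lemma 5.3.** *Every block has a split of surplus at most $\tau_B$.*

Splits and their surpluses are determined by $G_b$ and the block. A policy can therefore choose a split of least surplus without knowing $M^*$. It remains to find the exits.

## 6 Experiment Design with Few Rounds

### 6.1 Finding the Exits

Fix a linear forest $H$ and a split $(X,Y)$ of surplus $s\ge1$. A *track* is a sequence
$$v_1,\rho_1,v_2,\dots,\rho_{m-1},v_m\qquad(m\ge1)$$
of columns $v_i$ and rows $\rho_i$. Consecutive entries need not be adjacent in $G_b$.

**Lemma 6.1.** *The set $X\cup Y$ can be partitioned into $s$ tracks so that every edge of $H$ inside $X\cup Y$ joins consecutive entries of a track.*

Call a column of $Y$ a **jump**, and a row of $X$ a **landing**, if its partner under $M^*$ is not next to it on its track. Every exit is a jump. Every other jump uses an edge of $M^*\setminus H$. Moreover, $M^*$ maps the non-exit jumps bijectively onto the landings.

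The next lemma leads from each landing to a new jump.

**Lemma 6.2 (Pairing).** *Each track has a distinguished jump, its* root*, and a bijection $\varphi$ from its landings to its other jumps. Both depend only on the track and $M^*$. A policy can find and intervene on the root, or on $\varphi(\rho)$ for a given landing $\rho$, with at most $3\Lambda$ interventions in at most $2\Lambda$ rounds.*

We call one such computation a *hop*. Injectivity is the essential point, since it keeps searches that start at different places from merging.

Define the *successor* of a non-exit jump $v$ as $\varphi(M^*(v))$. This is a bijection from non-exit jumps to non-root jumps. Walking backward from an exit never repeats a jump, so it ends at a root. Thus **every exit ends a chain of successors that begins at a root**. Jumps outside these chains can be ignored.

### 6.2 The Policy

> **Algorithm 1: Search$(H,P)$**
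>
> **Input:** a linear forest $H$, and a set $P$ of variables already intervened on.
>
> Start with one block containing all rows and columns. While some block has size at least two, run a *phase*, which treats all such blocks in parallel:
>
> 1. Choose a split of least surplus $s$. If $s=0$, go to line 4. Otherwise form its tracks. Break all ties by a fixed rule that ignores $P$.
> 2. In the first step, find the $s$ roots. Mark them, and mark every jump in $P$.
> 3. In each later step, hop from every non-exit jump that was first marked in the previous step, and mark its successor. Stop when all $s$ exits are marked.
> 4. Replace the block as in (1).

**Lemma 6.3.** *Algorithm 1 identifies $M^*$. Apart from $P$, it uses at most*
$$C:=3\Lambda^2\bigl(\tau(M^*)+|M^*\setminus H|\bigr)$$
*interventions. Suppose that $L\ge1$ is an integer and that $P$ contains each variable independently with probability $q=\min\{1,2\ln n/L\}$. Then the algorithm ends within $2\Lambda^2L$ rounds with probability at least $1-1/n$.*

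The random sample should be bought only when the instance needs it.

> **Algorithm 2: the $r$-round policy**
>
> If $r<8\Lambda^2$, intervene on all variables. Otherwise draw $H$ as in Theorem 5.1, and run the following stages until $M^*$ is identified:
>
> 1. Run Search$(H,\emptyset)$ for at most $\lfloor r/2\rfloor$ rounds.
> 2. Set $L=\lfloor r/(8\Lambda^2)\rfloor$. Draw $P$ as in Lemma 6.3 and intervene on it. Run Search$(H,P)$ for at most $2\Lambda^2L$ rounds.
> 3. Intervene on all variables.

**Theorem 6.4.** *Algorithm 2 is an $r$-round policy. For every $M^*$, with $\kappa=\tau(M^*)+10\ln|\mathcal M|$,*
$$\mathbb E[\mathrm{cost}]\le6\Lambda^2\kappa+\min\Bigl\{1,\frac{6\Lambda^2\kappa}{r}\Bigr\}\cdot\frac{33\,n\Lambda^3}{r}.$$

### 6.3 The Tradeoff Between Rounds and Interventions

Combining this with Section 4 gives our main result. All maxima are over equivalence classes on $n$ variables.

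**Theorem 6.5.** *For all $1\le r\le n$:*

*(a) Each of the quantities $\max\mathrm{Opt}_r/\mathrm{Opt}$, $\ \max\mathrm{Opt}_r/\bar\tau$ and $\max D_r^{\rm rand}/D$ lies between*
$$\max\Bigl\{1,\frac{n}{48r^2}\Bigr\}\qquad\text{and}\qquad O\Bigl(\Lambda^3+\frac{n\Lambda^6}{r^2}\Bigr).$$

*(b) For $r<K\le(n-1)/2$, the maximum of $\mathrm{Opt}_r$ over classes with $\mathrm{Opt}\le K$ is $\widetilde\Theta(K+n/r)$.*

*(c) For deterministic policies, $\;n/(6r)\le\max D_r^{\rm det}/D\le n/r$.*

In particular, $\lceil\sqrt n\rceil$ rounds always bring the expected cost within a polylogarithmic factor of the average FVS bound. With $n^{1/2-\varepsilon}$ rounds, the loss can be of order $n^{2\varepsilon}$.

## 7 Extensions

### 7.1 Polynomial Running Time

Two steps of the policy are not obviously efficient: drawing $H$ and minimizing the surplus. The first reduces to linear programming. For the second, an approximate directed cut suffices.

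**Proposition 7.1.** *The randomized upper bounds in Theorem 6.5(a) and (b) are attained by a polynomial-time policy.*

### 7.2 Multi-Node Interventions

A perfect intervention on a set $S$ produces a distribution that depends on $M^*$ only through the set $M^*(S)$. It can therefore be simulated by $|S|$ single-variable interventions in one round. All bounds of Section 4 thus hold for multi-node experiments when each targeted variable is charged. This includes the parallelization across strongly connected components suggested in [1, Appendix F.1].

## 8 Conclusion

Near-optimal experiment design in cyclic linear non-Gaussian models can be compressed to about $\sqrt n$ rounds, and in general no further. We have not determined the exact powers of $\log n$. Our ratios compare with the best sequential policy and with the average FVS size of the class. The guarantee for an individual model also involves $\ln|\mathcal M|$. All results assume exact ICA.

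---

# Supplementary Material

## A Proof of Lemma 3.2

Let $M'\ne M$, and put $\sigma=M'^{-1}\circ M$. If $\sigma(v)\ne v$, then column $\sigma(v)$ is adjacent to row $M(v)$, so $\sigma(v)\to v$ is an arc of $G_M$. Hence the columns where $M'$ and $M$ differ form disjoint directed cycles of $G_M$.

Conversely, take a directed cycle of $G_M$ and give each of its nodes the row of its successor. This yields a perfect matching that differs from $M$ exactly on the cycle. The first statement follows, and with it the stated consequences.

Each $M$ is the only perfect matching containing some set of $\tau(M)$ edges. So at most $n^{2t}$ matchings have $\tau(M)=t$. By Jensen's inequality,
$$|\mathcal M|\,(2n^2)^{-\bar\tau}\le\sum_M(2n^2)^{-\tau(M)}\le\sum_{t\ge1}2^{-t}=1 .$$
Thus $\ln|\mathcal M|\le\bar\tau\ln(2n^2)\le3\Lambda\bar\tau$. ∎

## B Proofs of Section 4

Under a fixed prior, it suffices to consider deterministic policies.

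In each DAG below, arcs go to higher layers and the last internal layer has at least two nodes. The support of an internal row $u$ has $u$ as its unique highest column, while the support of the sink row has several highest columns. Hence all row supports are distinct, as claimed in Section 4.

### B.1 Proof of Theorem 4.2

Let $w=\lfloor(n-1)/K\rfloor\ge2$. Layer $0$ is the source $a_0$, layers $1,\dots,K$ have $w$ nodes each, and layer $K+1$ is the sink. Include all arcs between consecutive layers. Under the uniform prior, the path nodes $a_1,\dots,a_K$ are independent and uniform in their layers. Intervening on $a_0,\dots,a_{K-1}$ in turn shows that $D\le K$.

Replacing $a_j$ by another node $a'$ of layer $j$ changes only the outcomes at $a_{j-1}$, $a_j$ and $a'$. So an identifying set meets layer $j-1$ or layer $j$ for every $1\le j\le K$. This gives $\bar\tau\ge K/2$.

Now fix an $r$-round policy. Let $t_j$ be the first round in which it targets $a_j$, with $t_j=\infty$ if it never does. For $1\le j\le K$, let $Q_j$ be the set of nodes of layer $j$ targeted in rounds up to and including $\min\{t_{j-1},t_j\}$. Call layer $j$ *searched* if $a_j\in Q_j$ or $|Q_j|\ge w-1$.

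**Many layers are searched.** If $t_j\le t_{j-1}$ and $t_j$ is finite, then $a_j\in Q_j$. If $t_{j-1}=t_j=\infty$, then correctness and the replacement above force the policy to target every other node of layer $j$. Hence an unsearched layer has $t_{j-1}<t_j$.

If layers $j+1,\dots,j+r+1$ were all unsearched, then $t_j<\dots<t_{j+r}$ would be $r+1$ distinct finite rounds, which is impossible. So at least $\lfloor K/(r+1)\rfloor$ layers are searched in every run.

**Searching is expensive.** We claim that
$$\mathbb E|Q_j|\ge\frac{w-1}{2}\,\Pr[\text{layer }j\text{ is searched}].\tag{2}$$

Condition on all $a_i$ with $i\ne j$. Simulate the policy, reporting every node of layer $j$ as off the path. End the simulation once the policy stops, or chooses a round of targets that contains $a_{j-1}$ or exhausts layer $j$. No outcome supplied depends on $a_j$. Let $b_1,\dots,b_u$ be the nodes of layer $j$ targeted in the simulation, in order of time and including its last round.

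The real run chooses the same targets through round $\min\{t_{j-1},t_j\}$. So if $a_j=b_i$, then $|Q_j|\ge i$. If $a_j$ is not listed, then $Q_j=\{b_1,\dots,b_u\}$. Therefore
$$\mathbb E|Q_j|\ge\frac1w\Bigl(\frac{u(u+1)}2+(w-u)u\Bigr)\ge\frac u2 .$$
If $u\le w-2$, the layer is searched with probability $u/w$. Otherwise $u/(w-1)\ge1$. In both cases the probability is at most $u/(w-1)$, which proves (2).

**Conclusion.** We have $w-1\ge(w+1)/3\ge n/(3K)$ and $\lfloor K/(r+1)\rfloor\ge K/(4r)$. Summing (2) over $j$ gives
$$\mathbb E[\text{cost}]\ge\frac{w-1}2\Bigl\lfloor\frac K{r+1}\Bigr\rfloor\ge\frac n{24r}.\qquad∎$$

### B.2 Proof of Proposition 4.3

If $n<16(r+1)$, the claimed ratio is below one, and a 2-cycle with isolated variables suffices. Otherwise let $d\ge2$ be the largest integer with $(2r+2)d\,2^d\le n$, and put $b=(2r+1)d$.

**Construction.** For $0\le j\le b+d$, define the window
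$$I_j=\{j-d+1,\dots,j\}\cap\{1,\dots,b\}.$$
Layer $j$ consists of all assignments of bits to $I_j$. Join nodes of consecutive layers when they agree on their common positions. Layers $0$ and $b+d$ are the source and the sink.

Paths correspond to strings $z\in\{0,1\}^b$, and there are at most $(b+d)2^d\le n$ columns. The DAG has in-degree and out-degree at most two. So $G_b$ has maximum degree three, and every $G_M$ has in-degree and out-degree at most two. Following the path gives $\mathrm{Opt}\le b\le3r\Lambda$.

**Near and far targets.** Let $J_t$ consist of the first $td$ and the last $td$ positions. The outcome at a node of layer $j$ depends only on the bits of $z$ in $I_j\cup I_{j+1}$. Call such a target in round $t$ *near* if this set lies in $J_t$, and *far* otherwise. Isolated variables count as near.

For a far target, $I_j\cup I_{j+1}$ contains a position $i$ with $td<i\le b-td$. Then $i-d\le j-d+1$ and $j\le i+d-1$. So $I_j$ has $d$ elements and is disjoint from $J_{t-1}$.

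**Simulation.** Simulate a policy, answering near targets truthfully and reporting far targets as off the path. Abort if the history is impossible, or before any round that would bring the cost above $2^d/4$.

By induction, the targets of round $t$ depend only on the bits in $J_{t-1}$. Given those bits, each far target lies on the path with probability $2^{-d}$. Hence, with probability at least $3/4$, no far target of the simulation lies on the path.

The simulated output, if any, depends only on the bits in $J_r$, which omits $d$ positions. It is therefore correct with probability at most $2^{-d}\le1/4$.

If no far target lies on the path and the real cost is at most $2^d/4$, then the two runs coincide and the simulated output is correct. So the real cost exceeds $2^d/4$ with probability at least $1/2$, and $\mathrm{Opt}_r\ge2^d/8$.

By maximality of $d$, we have $2^{d+1}>n/((2r+2)(d+1))\ge n/(8r\Lambda)$. Thus $\mathrm{Opt}_r\ge n/(128r\Lambda)$, and the claim follows. ∎

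### B.3 Proof of Proposition 4.4

Place $2r$ layers of $w=\lfloor(n-1)/(2r)\rfloor\ge2$ nodes between a source and a sink. Include an arc from every node to every node of every later layer, counting the source and sink as layers. Following the path gives $D\le2r$.

The adversary maintains a *frontier*, initially the source. In each round it reports all new targets other than the frontier as off the path. If the frontier is targeted, the adversary finds the earliest later layer that still has an untargeted node after this round, where the sink always qualifies. It returns such a node, which becomes the frontier.

At all times, the answers are consistent with every path that visits the frontiers so far and then continues through untargeted nodes. Every layer skipped by the frontier has been targeted entirely. When the policy stops, so has every internal layer after the final frontier, since otherwise two paths would remain consistent.

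The frontier moves at most $r$ times. Hence at least $r$ layers are targeted entirely, and the cost is at least $rw\ge\frac23r(w+1)\ge n/3$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

For a probability vector $p$, let
$$\beta(p)=\sum_i\bigl(-p_i\ln p_i+(1-p_i)\ln(1-p_i)\bigr),$$
with $0\ln0=0$. We use two published results.

- **Concavity** [17, Section IV]. The function $\beta$ is concave on the probability simplex.
- **The Bethe bound** (due to Gurvits, building on [15]; see [16, Theorem 1.2]). If $x$ is a doubly stochastic matrix supported on the edges of a bipartite graph whose set of perfect matchings is $\mathcal M$, then
$$\sum_e\bigl(-x_e\ln x_e+(1-x_e)\ln(1-x_e)\bigr)\le\ln|\mathcal M|.\tag{3}$$

**One vertex.** We claim that if $p_1\ge p_2\ge\cdots$, then
$$\sum_{i\ge3}p_i\le2\beta(p).\tag{4}$$
Such a vector is a convex combination of the vectors $u_j$ that are uniform on the first $j$ coordinates. The left side of (4) is linear and the right side is concave, so it suffices to check each $u_j$. We have
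$$\beta(u_j)=\ln j+(j-1)\ln(1-1/j)\ge\ln j-1 .$$
For $j\le2$, both sides of (4) vanish. For $j\ge3$, the left side is $1-2/j$, and:

- for $j=3$, the right side is $2\ln(4/3)>1/3$;
- for $j=4$, it is at least $2(\ln4-1)>1/2$;
- for $j\ge5$, it is at least $2(\ln5-1)>1$.

**One prior.** Take any distribution on $\mathcal M$, and let $x$ be its matrix of edge marginals. Let each vertex select its two edges of largest $x$-value, or all its edges if it has fewer than two. Let $H_0$ consist of the edges selected by both ends. It has maximum degree at most two.

Apply (4) at every row and every column. Each edge contributes to $\beta$ at two vertices, so (3) gives
$$\mathbb E_M|M\setminus H_0|=\sum_{e\notin H_0}x_e\le4\ln|\mathcal M| .$$

**All matchings.** The prior was arbitrary. By the minimax theorem for finite games, there is a distribution over subgraphs $H_0$ of maximum degree at most two such that
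$$\mathbb E_{H_0}|M\setminus H_0|\le4\ln|\mathcal M|\qquad\text{for every }M\in\mathcal M.\tag{5}$$

**Removing cycles.** Obtain $H$ by deleting one edge from each cycle of $H_0$. These cycles are connected components of $H_0$.

Fix $M$. At most $|M\setminus H_0|$ cycles contain a column whose $M$-edge lies outside $H_0$. Each of the remaining cycles alternates between edges in $M$ and edges not in $M$. Switching any subset of them gives a different perfect matching, so there are at most $\log_2|\mathcal M|$ of them. Therefore
$$|M\setminus H|\le2|M\setminus H_0|+\log_2|\mathcal M| .$$
By (5), the expectation is at most $(8+1/\ln2)\ln|\mathcal M|\le10\ln|\mathcal M|$. ∎

### C.2 Proof of Lemma 5.3

Let $S$ be a minimum FVS of $G_{M^*}[V_B]$, and put $k=|S|=\tau_B$. Let $u_1,\dots,u_{m-k}$ be a topological order of the other columns of the block. With $j=\lceil(m-k)/2\rceil$, set
$$X=M^*(\{u_1,\dots,u_j\}),\qquad Y=S\cup\{u_1,\dots,u_j\}.$$
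The neighbors of row $M^*(u_i)$ in $V_B$ are $u_i$ and its parents in $V_B$. Each such parent lies in $S$ or precedes $u_i$. So $Y$ contains all neighbors of $X$ in $V_B$.

Also $|X|=j\le\lceil m/2\rceil$ and $|V_B\setminus Y|=m-k-j\le m/2$. The surplus is $k$. ∎

## D Proofs of Section 6

### D.1 Proof of Lemma 6.1

The subgraph of $H$ induced by $X\cup Y$ is a union of paths, counting isolated vertices as paths. On each path, the number of columns minus the number of rows is $+1$, $0$ or $-1$. These numbers sum to $s$.

Take $s$ paths of type $+1$ as the initial tracks. Pair the remaining paths of type $+1$ with those of type $-1$. Append each pair to the first track, with the path of type $-1$ first. Finally append each path of type $0$, oriented to begin with a row. ∎

### D.2 Proof of Lemma 6.2

Fix a track $v_1,\rho_1,\dots,\rho_{m-1},v_m$. Put $f(0)=1$ and $f(m)=0$. For $0<i<m$, let $f(i)=1$ if $M^*(v_i)=\rho_i$, and $f(i)=0$ otherwise. An intervention on $v_i$ reveals $f(i)$. Call an index $i\in\{1,\dots,m\}$

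- a *descent* if $f(i-1)=1$ and $f(i)=0$;
- an *ascent* if $f(i-1)=0$ and $f(i)=1$;
- *flat* if $f(i-1)=f(i)=0$ and $v_i$ is a jump.

**Jumps.** The column $v_i$ is a jump exactly when $i$ is a descent or flat. Indeed, every jump has $f(i)=0$. At a descent, $v_i$ is not matched to the row on its right, and the row on its left is absent or taken by $v_{i-1}$.

**Landings.** For $i\ge2$, the row $\rho_{i-1}$ is a landing exactly when $f(i-1)=0$ and $M^*(v_i)\ne\rho_{i-1}$. The latter condition means that $f(i)=1$ or that $v_i$ is a jump. So $\rho_{i-1}$ is a landing exactly when $i$ is an ascent or flat. The index $1$ is neither, since $f(0)=1$.

For flat $i$, set $\varphi(\rho_{i-1})=v_i$. It remains to pair the ascents with all but one of the descents.

**The pairing.** Build a binary tree of intervals, starting from $[0,m]$. Divide each $[a,b]$ with $b-a\ge2$ into $[a,c]$ and $[c,b]$, where $c=\lfloor(a+b)/2\rfloor$. The leaves are the intervals $[i-1,i]$, and the depth is at most $\Lambda$.

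Give $[a,b]$ the *charge* $f(a)-f(b)\in\{-1,0,1\}$. The charge of an internal node is the sum of the charges of its children. Hence an internal node of nonzero charge has one child of the same charge and one of charge zero.

The nodes of nonzero charge therefore form disjoint downward paths, each ending at a leaf. Positive paths end at descents, and negative paths end at ascents.

One positive path starts at $[0,m]$. Define the root of the track to be the jump at its end. The top node of any other path has a parent of charge zero, so its sibling is the top of a path of the opposite sign. This pairs the ascents with the remaining descents. If ascent $i$ is paired with descent $j$, set $\varphi(\rho_{i-1})=v_j$.

**Cost.** To find the root, descend from $[0,m]$, evaluating $f$ at one midpoint per round. Then intervene on the jump reached. This takes at most $\Lambda+1$ interventions and rounds.

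Given a landing $\rho_{i-1}$, use one round to intervene on every $v_a$ such that $a\ge1$ is an endpoint of $[i-1,i]$ or of one of its ancestors. There are at most $\Lambda+1$ such indices, and $i$ is among them.

If $i$ is flat, we are done. Otherwise we know the charges of all ancestors, and hence the top of the negative path. Descend from its sibling in at most $\Lambda-1$ rounds, and intervene on the jump reached. The total is at most $2\Lambda+1\le3\Lambda$ interventions in at most $\Lambda+1\le2\Lambda$ rounds. ∎

### D.3 Proof of Lemma 6.3

**Correctness.** Every exit ends a chain that begins at a root, so line 3 terminates. Each phase halves the block sizes, rounding up. After at most $\Lambda$ phases, all blocks have size at most one. Every column has then either been intervened on as an exit or been left with a single row.

**Cost.** In a block $B$, the algorithm makes one hop per root and at most one per non-exit jump. There are at most $\tau_B$ roots, by Lemma 5.3. Each non-exit jump is a column of $B$ whose true edge lies outside $H$.

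The blocks of a phase are disjoint, and an FVS of $G_{M^*}$ restricts to an FVS of each block. So $\sum_B\tau_B\le\tau(M^*)$, and a phase makes at most $\tau(M^*)+|M^*\setminus H|$ hops. Lemma 6.2 gives the bound $C$.

**Rounds.** The blocks, splits, tracks and chains of all phases are determined by $M^*$ and $H$. They do not depend on $P$.

If a non-exit jump is marked by step $t$, its successor is marked by step $t+1$, unless the search has already stopped. So an exit is marked by step $L$ whenever the last $L$ jumps of its chain include the root or a member of $P$.

For one exit, this fails with probability at most $(1-q)^L\le n^{-2}$. Each column is an exit at most once in the whole run. Hence, with probability at least $1-1/n$, every phase has at most $L$ steps. A step takes at most $2\Lambda$ rounds, because its hops run in parallel. ∎

### D.4 Proof of Theorem 6.4

If $r<8\Lambda^2$, the cost is $n$. Since $\kappa\ge1$, the second term of the bound is at least $\frac34\cdot\frac{33}{8}n>n$.

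Now let $r\ge8\Lambda^2$. The policy is always correct, and it uses at most $r/2+1+r/4+1\le r$ rounds.

The two calls to Search cost at most $2C$ in total. By Theorem 5.1, $\mathbb E\,C\le3\Lambda^2\kappa$.

Rounds without interventions are skipped, so Search$(H,\emptyset)$ takes at most $C$ rounds. Stage 2 is therefore reached only if $C>r/2$. By Markov's inequality, this has probability at most $\min\{1,6\Lambda^2\kappa/r\}$.

Condition on any $H$ for which stage 2 is reached. Since $L\ge r/(16\Lambda^2)$ and $\ln n\le\Lambda$,
$$\mathbb E|P|=qn\le32\,n\Lambda^3/r .$$
By Lemma 6.3, stage 3 is reached with conditional probability at most $1/n$. It therefore adds at most $1\le n\Lambda^3/r$ in expectation. Adding these contributions proves the theorem. ∎

### D.5 Proof of Theorem 6.5

**(a)** Theorem 6.4 bounds the expected cost on $M^*$ by $6\Lambda^2\kappa\,(1+33n\Lambda^3/r^2)$. By Lemma 3.2, the average of $\kappa$ is at most $31\Lambda\bar\tau\le31\Lambda\,\mathrm{Opt}$, and its maximum is at most $31\Lambda D$. This gives the three upper bounds.

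All three ratios equal one for a 2-cycle with isolated variables. This proves the lower bound when $n\le48r^2$. Otherwise apply Theorem 4.2 with $K=r+1\le2r$, and use $D_r^{\rm rand}\ge\mathrm{Opt}_r$.

**(b)** Theorem 6.4 also gives $\mathrm{Opt}_r=O(\Lambda^3(\bar\tau+n/r))$. The class of Theorem 4.2 has $\mathrm{Opt}_r\ge\max\{K/2,\;n/(24r)\}$.

**(c)** If $D\le r$, an optimal sequential policy already fits in $r$ rounds. Otherwise, intervening on all variables costs $n\le(n/r)D$. The lower bound is trivial for $n\le4r$, and follows from Proposition 4.4 for $n>4r$. ∎

## E Proof of Proposition 7.1

**The forest.** Consider the polytope of vectors $z\in[0,1]^{E(G_b)}$ whose sum at each vertex is at most two. Since $G_b$ is bipartite, its vertices are the indicator vectors of subgraphs of maximum degree at most two. Over this polytope, minimize
$$\max_{M\in\mathcal M}\sum_{e\in M}(1-z_e).$$
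This is a linear program whose separation problem is maximum-weight perfect matching. By (5), its value is at most $4\ln|\mathcal M|$.

In polynomial time we can solve it and write the optimum as a convex combination of vertices [22]. Sampling from this combination gives an $H_0$ that satisfies (5). We then break its cycles as in Appendix C.1.

**The splits.** We use the directed balanced cut algorithm of Leighton and Rao [23] in the following form. Call a node set $U$ of a capacitated digraph on $N$ nodes *$\gamma$-balanced* if $U$ and its complement each have at least $\gamma N$ nodes. For an absolute constant $\gamma>0$, one can find in polynomial time a $\gamma$-balanced set whose outgoing capacity is $O(\log N)$ times the least outgoing capacity of a $\frac14$-balanced set.

Take a block of size $m\ge2$ and compute a perfect matching $M_0$ of it by a fixed rule. On its $2m$ rows and columns, put a unit arc from each column $v$ to $M_0(v)$. Put an arc of infinite capacity from each row to each adjacent column; a sufficiently large polynomial capacity serves equally well.

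A set $U=X\cup Y$ of rows $X$ and columns $Y$ has finite outgoing capacity exactly when $Y$ contains the neighbors of $X$ in the block. Its capacity is then $|Y|-|X|$.

The split in Appendix C.2 has $|U|\in\{m,m+1\}$, so it is $\frac14$-balanced, and its capacity is $\tau_B$. The algorithm therefore returns a pair $(X,Y)$ of surplus $O(\Lambda\tau_B)$. Since $|X|\le|Y|$,
$$|X|\le\frac{|U|}2\le(1-\gamma)m,\qquad m-|Y|\le\frac{2m-|U|}2\le(1-\gamma)m .$$

Using these pairs in place of splits gives $O(\Lambda)$ phases, and they still do not depend on $P$. After adjusting the constants in Algorithm 2, the proofs in Appendices D.3 and D.4 give Theorem 6.4 up to constant factors, with
$$\kappa=\Lambda\tau(M^*)+\ln|\mathcal M| .$$
This quantity still has average $O(\Lambda\bar\tau)$ and maximum $O(\Lambda D)$, which is all that Appendix D.5 uses. ∎
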